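\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\carry}{\texttt{CarryAgg}\xspace}
\newcommand{\swift}{\texttt{SwiftAgg+}\xspace}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\Ru}{R_{\mathrm{user}}}
\newcommand{\Rs}{R_{\mathrm{server}}}

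\begin{document}

\title{\carry: Secure Aggregation Within a Constant Number of Bits of the Optimal Communication Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose \carry, a perfectly secure protocol by which a server learns the integer sum of $N$ local models with entries in $\{0,\dots,\ell-1\}$. Up to $T$ users may collude with the server and up to $D$ may drop out, where $2T+D<N$. \swift and the later capacity-achieving finite-field schemes cost about $\log(N\ell)$ or more bits per user and per entry for this task. \carry meets the cut-set bound on the server load exactly. Its per-user load is $\frac{N-1}{N-T}\log\ell+\mathcal{O}(1)$ bits whenever the margin $N-2T-D$ is a constant fraction of $N$, and this is optimal up to the additive constant. We also show that the margin is necessary. As long as a constant fraction of the users survive, the optimal per-user load over all interactive schemes is $\Theta\big(\log\ell+\log\frac{N}{N-2T-D}\big)$. For $N=2T+1$ it is $2\log(N\ell)+\mathcal{O}(1)$.
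\end{abstract}

\section{Introduction}

In federated learning, many users train a common model while their data stay on their devices~\cite{mcmahan}. In each iteration the server needs only the sum of the local models, whereas a single local model may expose the data behind it. Secure aggregation~\cite{bonawitz} delivers the sum and nothing more, even if the server colludes with $T$ of the $N$ users and $D$ users drop out. Since models are long, the main cost is the number of bits sent per model entry.

In \cite{swift}, Jahani-Nezhad, Maddah-Ali, Li and Caire introduce \swift. Model entries are integers in $\{0,\dots,\ell-1\}$, and the scheme computes in a prime field $\FF_p$ with $p>N(\ell-1)$, so that the sum does not wrap around. Their main theorem gives a server load of $\frac{N-D}{N-T-D}$ and a per-user load of at most $\frac{N}{N-T-D}$ field symbols per entry. Measured in bits, this leaves a factor of about $\log_\ell(N\ell)$ between the per-user load and the cut-set bound $\log\ell$, even for $T,D=o(N)$ \cite[Theorem 3]{swift}.

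For $D=0$, the loads counted in field symbols have since been determined. Yi, Zhu, Wan and Tang~\cite{yi} find the capacity of schemes that first distribute keys and then upload masked models. Sun~\cite{sun} allows arbitrary interaction and proves that the users must exchange $\frac{N(N-1)}{N-T}$ symbols in total, and that this is achievable with a server load of one symbol. This is the closest earlier result. It is optimal for addition in a field, but on quantized models it still pays $\log p$ bits for every symbol.

General multiparty computation avoids the large field when the honest users have a clear majority. Known tools \cite{bgw,fy,dn,ccxy}, applied to a binary adder, give a per-user load of $\mathcal{O}(\kappa\log\ell)$ bits, where $\kappa=N/(N-2T-D)$. We do not claim this bound as new. It replaces the additive loss $\log N$ by a multiplicative loss. Lower bounds for a thin honest majority are proved for other functionalities in \cite{dln,dls}, and general three-party bounds are developed in \cite{dpp}.

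In this paper, we propose \carry, which avoids both losses. Each user shares its model modulo a number close to $\ell$. The reconstruction map takes only a constant number of additions per entry, so its integer and modular versions differ by a constant number of carry bits per entry. The owner of the model knows these bits, and the users count them by secure computation. With $\rho=\frac{N-1}{N-T}$, the results are as follows.
\begin{enumerate}
\item The server load is exactly optimal. For bounded $\kappa$, the per-user load is $\rho\log\ell+\mathcal{O}(1)$, which is optimal up to the additive constant.
\item For arbitrary $\kappa$, a second mode of the scheme has an overhead of about $\rho\log\kappa$ bits.
\item An overhead of order $\log\kappa$ is necessary for every scheme, linear or not, although the honest users are in the majority.
\end{enumerate}
Table~\ref{table} compares the loads.

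\begin{table}[h]
\centering
\caption{Loads in bits per entry for the integer sum. Here $p>N(\ell-1)$, $\rho=\frac{N-1}{N-T}$ and $\kappa=\frac{N}{N-2T-D}$.}
\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Approach & Server communication & Per-user communication & Condition\\
\hline
\swift \cite{swift} & $\frac{N-D}{N-T-D}\log p$ & $\frac{N}{N-T-D}\log p$ & $T+D<N$\\
Yi et al. \cite{yi} & $N\log p$ & $(\rho+1)\log p$ & $D=0$\\
Sun \cite{sun} & $\log p$ & $(\rho+\frac1N)\log p$ & $D=0$\\
Generic secure computation & $\log(N(\ell-1)+1)$ & $\mathcal{O}(\kappa\log\ell)$ & $2T+D<N$\\
\hline
\carry, carry mode & $\log(N(\ell-1)+1)$ & $\rho\log\ell+\mathcal{O}(\kappa)$ & $2T+D<N$\\
\carry, group mode & $\log(N(\ell-1)+1)$ & $\rho\log(\kappa\ell)+\mathcal{O}(\log\log(4\kappa\ell))$ & $2T+D<N$\\
\hline
Lower bound (Theorem \ref{th1}) & $\log(N(\ell-1)+1)$ & $\rho\log\ell-2$ & $2T+D<N$\\
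Lower bound (Theorem \ref{th2}) & & $\rho\log(\sqrt{\kappa}\,\ell)-\mathcal{O}(\log\log(4\kappa\ell))$ & $2T<N$, $D=0$\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are to base $2$. For a set $\cS$ of users, $\cS^c$ is its complement, $\W_\cS=(\W_i)_{i\in\cS}$, and $\Y_\cS=\sum_{i\in\cS}\W_i$. The constant $C$ and the constants in $\mathcal{O}(\cdot)$ are absolute.

\section{Problem Formulation}

We use the setting of \cite{swift}, with loads measured in bits. User $i\in[N]$ holds a local model $\W_i\in\{0,\dots,\ell-1\}^L$ and finite-valued randomness $\mathcal{Z}_i$. The models have an arbitrary joint distribution $P$, which the scheme does not know. The $\mathcal{Z}_i$ are independent of each other and of the models.

Users reach each other and the server over private links. As in \cite{sun}, a link may be used repeatedly. A scheme is a finite sequence of transmissions, each with a prescribed sending user and receiver. The content, possibly the null symbol $\perp$, is a function of the sender's \emph{view}, which consists of its model, its randomness and what it has received. Let $\M_{i\to j}$ be everything that user $i$ sends to user $j$, and $\mathbf{X}_i$ everything it sends to the server. Let $F_\cS$ consist of the views of the users in $\cS$ together with all messages received by the server.

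As in \cite{swift}, an unknown set $\cD$ of at most $D$ users sends $\perp$ throughout. The target is the integer sum $\Y=\Y_{[N]\setminus\cD}$. Two conditions must hold for every $P$ and $\cD$.

\textbf{1. Correctness:} $H(\Y\mid\mathbf{X}_1,\dots,\mathbf{X}_N)=0$.

\textbf{2. Privacy Constraint:} For every $\cT\subseteq[N]$ with $|\cT|\le T$,
\begin{equation}\label{privacy}
I(\W_{[N]};F_\cT\mid \W_\cT,\Y)=0 .
\end{equation}
Equivalently, the law of $F_\cT$ given the models depends only on $(\W_\cT,\Y)$. Since the randomness is independent of the models, this is the constraint of \cite{swift}.

\begin{definition}[Communication loads]
The normalized average per-user load and the normalized server load are
\[
\Ru^{(L)}=\max_{P,\cD}\frac1{NL}\sum_{i}\Big(H(\mathbf{X}_i)+\sum_{j\ne i}H(\M_{i\to j})\Big),\qquad
\Rs^{(L)}=\max_{P,\cD}\frac1L\sum_iH(\mathbf{X}_i).
\]
A pair $(\Rs,\Ru)$ is achievable if its entries are the upper limits of these loads, as $L\to\infty$, for some sequence of schemes. The infimum of the achievable values of $\Ru$ is denoted by $\Ru^*$.
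\end{definition}

\section{Main Results}

Throughout, $T\ge1$, $2T+D<N$ and $2\le\ell\le2^N$. The upper limit on $\ell$ serves only to absorb terms $(\log\ell)/N$ into constants. We put
\[
\rho=\frac{N-1}{N-T}\in[1,2),\qquad \kappa=\frac{N}{N-2T-D}\in(1,N].
\]

\begin{theorem}\label{th1}
\carry achieves
\[
\Rs=\log\big(N(\ell-1)+1\big),\qquad \Ru\le\rho\log\ell+C\kappa .
\]
Every achievable pair satisfies $\Rs\ge\log(N(\ell-1)+1)$ and $\Ru\ge\rho\log\ell-2$.
\end{theorem}
\begin{proof}
The scheme is given in Section~\ref{scheme}. Its loads and privacy are established in Sections~\ref{loads} and~\ref{priv}, and the converse in Section~\ref{conv1}.
\end{proof}

\begin{remark}
If $2T+D\le(1-\delta)N$ for a fixed $\delta>0$, then $\Ru^*$ is determined up to an additive constant, uniformly in $N$ and $\ell$. In the regime $T,D=o(N)$ of \cite{swift}, the per-user load falls from $(1+o(1))\log(N\ell)$ to $(1+o(1))\log\ell+\mathcal{O}(1)$.
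\end{remark}

When the majority is thin, $\kappa$ is large. The next theorem shows that the true dependence on $\kappa$ is logarithmic.

\begin{theorem}\label{th2}
With the same server load, \carry achieves
\begin{equation}\label{up2}
\Ru\le\rho\,(\log\ell+\log\kappa)+C\log\log(4\kappa\ell).
\end{equation}
Conversely, for $D=0$,
\begin{equation}\label{low2}
\Ru^*\ge\rho\Big(\log\ell+\frac12\log\kappa-\frac12\log\log(\kappa\ell)-7\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{loads} and~\ref{conv2}.
\end{proof}

\begin{corollary}
Fix $\delta>0$ and let $D\le(1-\delta)N$. Then $\Ru^*=\Theta(\log(\kappa\ell))$, with constants depending only on $\delta$. In particular, for fixed $\ell$, the optimal per-user load stays bounded as $N\to\infty$ if and only if $N-2T-D=\Omega(N)$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{up2}. Fixing $D$ dropouts turns any scheme into one for $n=N-D\ge\delta N$ users without dropouts, with parameter $\kappa'=n/(n-2T)\ge\delta\kappa$. Since $x-\log x\ge 2x/5$ for $x>0$, \eqref{low2} gives $\Ru^*\ge\delta\big(\frac15\log(\delta\kappa\ell)-7\big)$. Bounded values of $\kappa\ell$ are covered by the cut-set bound $\Ru^*\ge\log\ell\ge1$ of \cite{swift}.
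\end{proof}

For the thinnest majority, where $\kappa=N$, the coefficient of $\log\kappa$ in \eqref{up2} is exact.

\begin{theorem}\label{th3}
If $N=2T+1$ and $D=0$, then $\rho\log(N\ell)-18\le\Ru^*\le\rho\log(N\ell)+C$.
\end{theorem}
\begin{proof}
See Sections~\ref{loads} and~\ref{conv3}.
\end{proof}

\begin{remark}
The gain over \swift is asymptotic, since $C$ is large and has not been optimized. \carry also needs longer models and more rounds, although the number of rounds does not grow with $L$. Users who fail in the middle of an execution lie outside the model and are not treated.
\end{remark}

\section{Illustrative Examples}

Let $N=3$, $T=1$, $D=0$ and $L=2$. A user shares its model $(w_1,w_2)$ by drawing $(s_1,s_2,s_3)\in\ZZ_q^3$ uniformly subject to
\[
s_1+s_2\equiv w_1,\qquad s_2+s_3\equiv w_2\pmod q,
\]
and giving $s_j$ to user $j$. Each single share is uniform. The examples show the arithmetic only; the savings appear for large $N$.

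\subsection{The smallest modulus, with carries}
Take $q=\ell=8$. Suppose that the models are $(5,2)$, $(7,4)$, $(1,6)$ and the share vectors are $(7,6,4)$, $(4,3,1)$, $(4,5,1)$. Each user knows which of its own two additions wrapped around. These carry bits are $(1,1)$, $(0,0)$, $(1,0)$, and their total is $(2,1)$. The three users add the shares they hold as integers and obtain $15$, $14$ and $6$. The aggregate is
\[
(15+14-8\cdot2,\ \ 14+6-8\cdot1)=(13,12).
\]
The carry totals and this last expression are evaluated by secure computation, so only the result is revealed. The number of carry bits does not depend on $\ell$.

\subsection{Trading a larger modulus for fewer secure operations}
Now take $\ell=2$ and $q=4$. The sum of three bits is determined by its residue, so no carries are needed. More generally, a modulus $q\ge g\ell$ lets the shares of $g$ users be merged locally. This costs about $\log g$ more bits per share and divides the amount of secure computation by about $g$.

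\section{The Proposed \carry Scheme}\label{scheme}

The scheme uses two building blocks for $n>2T$ users. Both are assembled from known techniques, and both are proved in Section~\ref{blocks}. The first is a ramp sharing with a linear-size reconstruction circuit, in the line of \cite{ikos,di,cddfs}.

\begin{lemma}\label{share}
Let $b\ge1$, $q=2^b$, $a=4(b+1)$ and $k=(n-T)a-n-2$. Then
\begin{equation}\label{rate}
k\ge\frac{na}4,\qquad \frac{ab}{k}\le\frac{b+1}{n-T}.
\end{equation}
Split $na$ coordinates into $n$ blocks of length $a$. There is an integer $k\times na$ matrix $\A$, computed by a circuit of $\mathcal{O}(na)$ two-input additions, with the following property. For every set $\cT$ of at most $T$ blocks, there is a linear map $\mathbf{E}_\cT:\ZZ_q^k\to\ZZ_q^{na}$ whose values vanish on the blocks in $\cT$ and which satisfies $\A\mathbf{E}_\cT\equiv\mathbf{I}\pmod q$.
\end{lemma}

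\begin{lemma}\label{batch}
Consider a Boolean circuit of two-input XOR and AND gates, with $\sigma$ inputs, gates and outputs in total. Each input belongs to one user, and the outputs go to a designated user. For some $J$ depending only on $n$ and $T$, the users can evaluate $J$ copies of the circuit, without error, by sending $\mathcal{O}\big(\frac{n}{n-2T}\sigma\big)$ bits per copy in total. For any set of at most $T$ users, the law of what they see depends only on their own inputs and on the outputs.
\end{lemma}

\carry has a \emph{carry mode}, used for Theorem~\ref{th1}, and a \emph{group mode}, used for Theorems~\ref{th2} and~\ref{th3}. It proceeds as follows.

{\bf 1) Roll Call:} Every user sends one bit to every other user. The survivors thus learn $\cD$ and relabel themselves $1,\dots,n$, where $n\ge N-D>2T$. User $1$ is the \emph{leader}.

{\bf 2) Choosing the Modulus and Partitioning the Models:} In carry mode, let $b=\lceil\log\ell\rceil$. In group mode, let
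\[
g=\min\{n,\lceil\kappa\log(\kappa\ell)\rceil\},\qquad b=\lceil\log(g\ell)\rceil,
\]
and divide the survivors into $\Gamma=\lceil n/g\rceil$ groups of at most $g$ users. Take $q,a,k,\A$ from Lemma~\ref{share}. The models are padded with zeros to a multiple of $kJ$ entries and cut into segments of length $k$. All segments are processed in parallel. We describe one of them, denoted by $\mathbf{w}_i$ at user $i$.

{\bf 3) Secret Sharing:} User $i$ draws $\mathbf{s}_i\in\{0,\dots,q-1\}^{na}$ uniformly subject to $\A\mathbf{s}_i\equiv\mathbf{w}_i\pmod q$, and sends block $j$ to user $j$.

{\bf 4) Local Aggregation:} In carry mode, user $j$ computes block $j$ of the integer vector $\sum_i\mathbf{s}_i$. In addition, user $i$ runs the circuit for $\A$ on $\mathbf{s}_i$ modulo $q$. Let $s_i[u]\in\{0,\dots,q-1\}$ be the value on wire $u$. For each gate $u$ with inputs $u',u''$, the user records the carry $c_i[u]\in\{0,1\}$ defined by
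\begin{equation}\label{carry}
s_i[u]=s_i[u']+s_i[u'']-q\,c_i[u].
\end{equation}
In group mode, user $j$ computes block $j$ of $\sum_{i\in\mathcal{G}}\mathbf{s}_i\bmod q$ for every group $\mathcal{G}$.

{\bf 5) Secure Reconstruction:} The users apply Lemma~\ref{batch} to the following circuit, with one copy per segment. Its inputs are the data from Step~4, and its outputs go to the leader.

In carry mode, the circuit computes $\bar c[u]=\sum_ic_i[u]$ for every gate $u$. It places the entries of $\sum_i\mathbf{s}_i$ on the input wires and evaluates
\begin{equation}\label{total}
\bar s[u]=\bar s[u']+\bar s[u'']-q\,\bar c[u]
\end{equation}
gate by gate. It returns the values on the output wires.

In group mode, the circuit applies $\A$ modulo $q$ to the aggregated share vector of each group, and adds the $\Gamma$ results as integers. If $g=n$, no circuit is used: the users send their aggregated blocks to the leader, who applies $\A$ modulo $q$.

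{\bf 6) Communication with the Server:} The leader removes the padding and sends the result as one element of $\{0,\dots,N(\ell-1)\}^L$.

\begin{remark}
Correcting for wrap-around is a familiar step when shared values change representation; see, e.g., \cite{dfknt}. The point here is that each owner computes its carries in the clear, and that a sharing of nearly optimal rate needs only $\mathcal{O}(1)$ of them per entry.
\end{remark}

We now verify correctness. In carry mode, summing \eqref{carry} over $i$ and comparing with \eqref{total} shows by induction that $\bar s[u]=\sum_is_i[u]$ on every wire. On an output wire, $s_i[u]$ is congruent to the corresponding entry of $\mathbf{w}_i$. Both lie in $\{0,\dots,q-1\}$, so they are equal. In group mode, $\A$ returns $\sum_{i\in\mathcal{G}}\mathbf{w}_i$ modulo $q$, and the entries of this sum are smaller than $g\ell\le q$. In both modes the leader therefore obtains $\sum_i\mathbf{w}_i$.

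\section{Theoretical Analysis}

We first prove the two lemmas and compute the loads. We then prove the three converses, and finally privacy.

\subsection{The Building Blocks}\label{blocks}

We use two published results.

\begin{fact}[Good codes with linear-size encoders \cite{gdp,spielman}]\label{codes}
There is a constant $\delta_0>0$ such that, for every $k$, some binary linear map on $\FF_2^k$ has $\mathcal{O}(k)$ outputs, is computed by $\mathcal{O}(k)$ two-input XOR gates, and sends every nonzero vector to a vector of relative weight at least $\delta_0$.
\end{fact}

\begin{fact}[Reverse multiplication-friendly embeddings \cite{ccxy}]\label{rmfe}
For arbitrarily large $d$, there are an integer $r$ with $d\le r=\mathcal{O}(d)$ and $\FF_2$-linear maps $\phi:\FF_2^d\to\FF_{2^r}$ and $\psi:\FF_{2^r}\to\FF_2^d$ such that $\psi(\phi(\mathbf{u})\phi(\mathbf{v}))$ is the coordinatewise product of $\mathbf{u}$ and $\mathbf{v}$ for all $\mathbf{u},\mathbf{v}$.
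\end{fact}

\begin{proof}[Proof of Lemma~\ref{share}]
Since $n-T\ge(n+1)/2$, we have $(n-T)a\ge(n+2)(b+1)$. Hence $k\ge(n-T)ab/(b+1)$, which gives \eqref{rate}.

Let $\mathbf{G}$ and $\mathbf{G}'$ be the maps of Fact~\ref{codes} for dimensions $na$ and $k$. Let $\boldsymbol{\Lambda}$ be a sum of $t=\lceil na/\delta_0^2\rceil$ independent matrices over $\FF_2$, each having a fair random bit in a uniformly random position and zeros elsewhere. Put $\A_2=\mathbf{G}'^{\top}\boldsymbol{\Lambda}\mathbf{G}$. Reversing the wires of an XOR circuit computes the transpose, with size linear in the original numbers of gates and outputs. So $\A_2$ has a circuit of $\mathcal{O}(na)$ XOR gates.

Fix nonzero $\mathbf{y}\in\FF_2^k$ and $\mathbf{z}\in\FF_2^{na}$. Each summand of $\boldsymbol{\Lambda}$ contributes its fair bit to $\mathbf{y}^\top\A_2\mathbf{z}$ with probability at least $\delta_0^2$, and otherwise contributes zero. Thus
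\[
\EE(-1)^{\mathbf{y}^\top\A_2\mathbf{z}}\le(1-\delta_0^2)^t\le2^{-na}.
\]
Let $\mathcal{I}$ be the set of coordinates outside some $T$ blocks. Averaging over all $\mathbf{z}$ supported on $\mathcal{I}$, including $\mathbf{z}=0$, gives
\[
\Pr[\mathbf{y}^\top\A_2\text{ vanishes on }\mathcal{I}]\le2^{-|\mathcal{I}|}+2^{-na}\le2^{1-(n-T)a}.
\]
There are fewer than $2^{k+n}$ pairs $(\mathbf{y},\mathcal{I})$. So with probability at least $1/2$, the columns in every such $\mathcal{I}$ have rank $k$. Fix such an outcome, and obtain $\A$ by replacing each XOR gate with an integer addition. Then $\A\equiv\A_2\pmod2$, so every $\mathcal{I}$ contains $k$ columns with odd determinant. The inverse of this submatrix modulo $q$, extended by zeros, is the required map.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{batch}]
We combine ramp sharing \cite{bm}, packed multiplication \cite{bgw,fy}, randomness extraction \cite{dn} and Fact~\ref{rmfe}. Choose $d$ with $2^d>2n$, and let $\FF=\FF_{2^r}$ and $K=\lceil n/2\rceil-T\ge(n-2T)/2$. Fix distinct nonzero elements $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_K$ of $\FF$.

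\emph{A shared memory.} A \emph{word} is an element of $\FF^{n-T}$. We call its $(n-T)r$ bit positions \emph{lanes}. To \emph{write} a word, a user forms the polynomial of degree less than $n$ whose low coefficients are the word and whose $T$ high coefficients are fresh and uniform. It sends the value at $\alpha_j$ to user $j$. Stored words are XORed by adding shares locally. A user \emph{reads} a word by collecting all its shares. Writing or reading costs $(n-1)r$ bits, which is less than two bits per lane.

Let $\cT$ be a coalition, and fix $\cT'\supseteq\cT$ of size $T$. For a given word, the high coefficients are in bijection with the shares of $\cT'$. For words written outside $\cT$, these shares are therefore uniform and independent of each other and of all stored words. Together with the polynomials written by $\cT$, they determine the shares of $\cT'$ in every stored word. The polynomial of a word that is read is determined by these shares and the word itself. Hence the view of $\cT$ can be generated from the words it writes and reads, using independent randomness.

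\emph{Evaluating the circuit.} Each lane handles $dK$ copies, so $J=(n-T)rdK$. We describe one lane. The owners write their inputs, XOR gates are free, and the designated user reads the outputs.

At an AND gate, let the stored operands be $\mathbf{u}_t,\mathbf{v}_t\in\FF_2^d$ for $t\in[K]$. Each user $j$ writes the bits of two fresh uniform elements $\zeta_j,\zeta_j'\in\FF$. Let $f_0$ have degree less than $K$ and satisfy $f_0(\beta_t)=\phi(\mathbf{u}_t)$, and put
\[
f(x)=f_0(x)+\Big(\prod_{t=1}^K(x-\beta_t)\Big)\sum_{e=0}^{T-1}\Big(\sum_{j=1}^n\alpha_j^e\zeta_j\Big)x^e .
\]
Define $\tilde f$ in the same way from the $\mathbf{v}_t$ and $\zeta_j'$. The bits of $f(\alpha_j)$ and $\tilde f(\alpha_j)$ are XORs of stored bits. User $j$ reads these two elements and writes their product. Since $\deg(f\tilde f)\le2(K+T-1)\le n-1$, each $(f\tilde f)(\beta_t)$ is a fixed linear combination of the $n$ products. The desired bits $\psi((f\tilde f)(\beta_t))$ are thus XORs of stored bits. The gate writes or reads $5nr$ bits for $dK$ copies, so it costs at most $10nr/(dK)=\mathcal{O}(n/(n-2T))$ bits per copy.

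At least $T$ users lie outside $\cT$. By invertibility of Vandermonde matrices, the $T$ sums $\sum_j\alpha_j^e\zeta_j$ are jointly uniform given the $\zeta_j$ of the coalition and all earlier data. So the values $f(\alpha_j)$, $j\in\cT$, are fresh and uniform, and the same holds independently for $\tilde f$. Apart from these values, the coalition reads at most the outputs.
\end{proof}

\subsection{Communication Loads}\label{loads}

We bound entropies by message lengths. Step~1 and the padding cost a number of bits that is bounded independently of $L$. Step~6 gives the stated server load and adds at most $\log(N\ell)/N\le2$ to $\Ru$.

Step~3 sends $n(n-1)ab$ bits per segment. The function $n(n-1)/(n-T)$ is increasing for $n\ge2T$. By \eqref{rate}, this step contributes at most
\[
\frac{n(n-1)}{N(n-T)}(b+1)\le\rho(b+1)
\]
to $\Ru$. In Step~5 we have $n/(n-2T)\le\kappa$, so a circuit of size $\sigma$ contributes $\mathcal{O}(\kappa\sigma/(kN))$. Two $b$-bit numbers can be added or subtracted with $\mathcal{O}(b)$ gates. A binary tree adds $\Gamma$ such numbers with $\sum_{t\ge1}\mathcal{O}(\Gamma2^{-t}(b+t))=\mathcal{O}(\Gamma b)$ gates.

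{\bf Carry mode:} Here $\rho(b+1)\le\rho\log\ell+4$. The circuit for $\A$ has $\mathcal{O}(k)$ inputs and gates. For each gate, counting the carries takes $\mathcal{O}(n)$ Boolean gates, and \eqref{total} takes $\mathcal{O}(\log(nq))$ because $0\le\bar s[u]<nq$. Hence $\sigma=\mathcal{O}(k(n+\log\ell))=\mathcal{O}(kN)$, and $\Ru\le\rho\log\ell+\mathcal{O}(\kappa)$.

{\bf Group mode:} Since $g\le2\kappa\log(\kappa\ell)$,
\[
b+1\le\log(g\ell)+2\le\log(\kappa\ell)+\log\log(\kappa\ell)+3 .
\]
If $g<n$, then $\Gamma\le2N/(\kappa\log(\kappa\ell))$ and $\sigma=\mathcal{O}(\Gamma kb)=\mathcal{O}(kN/\kappa)$. If $g=n$, Step~5 sends $(n-1)ab/k\le2(b+1)=\mathcal{O}(N)$ bits per entry. In both cases Step~5 contributes $\mathcal{O}(1)$, which proves \eqref{up2}. Using $g\le N$ instead gives the upper bound of Theorem~\ref{th3}.

\subsection{Proof of the Converse in Theorem~\ref{th1}}\label{conv1}

All converses hold for every $L$, and use executions with $\cD=\emptyset$. The server bound is the cut-set bound of \cite{swift}: choose $P$ so that $\Y$ is uniform on its range.

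Let $|\cT|=T$, $\cH=\cT^c$ and $h=N-T\ge2$. Define the load inside $\cH$ by
\[
\mathsf{L}(\cH)=\sum_{j\in\cH}\ \sum_{j'\in\cH\setminus\{j\}}H(\M_{j\to j'}).
\]
If $\cT$ is uniformly random, a given pair lies in $\cH$ with probability $\frac{h(h-1)}{N(N-1)}$. For every fixed $P$, therefore,
\begin{equation}\label{avg}
\Ru^{(L)}\ge\frac{\rho}{(h-1)L}\,\EE_\cT\,\mathsf{L}(\cH).
\end{equation}
For $i\in\cH$, let $\Pi_i$ consist of all messages to the server and all messages between $\cT$ and $\cH\setminus\{i\}$. It is a function of $F_\cT$ and also of $F_{\cH\setminus\{i\}}$. Put
\[
\Phi_i=I(F_\cT;F_{\cH\setminus\{i\}}\mid\Pi_i).
\]
By correctness, $F_\cT$ determines $\Y_\cH$. Since $F_{\cH\setminus\{i\}}$ determines $\Y_\cH-\W_i$,
\begin{equation}\label{dp}
\Phi_i\ge I(\Y_\cH;\Y_\cH-\W_i\mid\Pi_i).
\end{equation}

The averaging in \eqref{avg}, and the next lemma without the terms $\Phi_i$, follow Sun's finite-field converse \cite{sun}. The new point is that all $h$ terms $\Phi_i$ can be added to that bound. Quantities like $\Phi_i$ appear in the two- and three-party bounds of \cite{ww,dpp}. The quantity $\Delta$ in the proof is a conditional form of a secrecy monotone from \cite{cms}.

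\begin{lemma}\label{honest}
If $\W_\cT$ is independent of $\W_\cH$, then
\[
\mathsf{L}(\cH)\ge\sum_{i\in\cH}\Big(\Phi_i+H(\W_i\mid\W_{\cH\setminus\{i\}})\Big)-H(\Y_\cH).
\]
\end{lemma}
\begin{proof}
We follow the execution one transmission at a time. Let $V_i$ be the current view of user $i$. Let $F=F_\cT$, $G_i=F_{\cH\setminus\{i\}}$, $\Pi_i$ and $\Phi_i$ also refer to the current time. Define
\[
\Delta=H(V_\cH\mid F)-\sum_{i\in\cH}H(V_i\mid G_i,F),\qquad \Psi=\Delta+\sum_{i\in\cH}\Phi_i .
\]
Initially every $\Phi_i$ is zero, and the private randomness cancels in $\Delta$. So
\begin{equation}\label{start}
\Psi_{\mathrm{start}}=H(\W_\cH)-\sum_{i\in\cH}H(\W_i\mid\W_{\cH\setminus\{i\}}).
\end{equation}
By the chain rule, if $\mu$ is a function of $F$ or of $G_i$, then
\begin{equation}\label{mono}
I(F;G_i\mid\Pi_i,\mu)\le I(F;G_i\mid\Pi_i).
\end{equation}
Let $\mu$ be the next message. There are three cases.

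\emph{(a) The sender is in $\cT$.} Then $\mu$ is a function of $F$, so $\Delta$ is unchanged. Each $\Phi_i$ is unchanged or becomes the left side of \eqref{mono}. Thus $\Psi$ does not increase.

\emph{(b) User $j\in\cH$ sends to $\cT$ or to the server.} For $i\ne j$, the message is a function of $G_i$ and joins $\Pi_i$. So $H(V_i\mid G_i,F)$ is unchanged, and $\Phi_i$ does not increase by \eqref{mono}. The change in $\Delta$ is
\[
-H(\mu\mid F)+H(\mu\mid G_j,F)=-I(\mu;G_j\mid F).
\]
The new value of $\Phi_j$ is $I(F,\mu;G_j\mid\Pi_j)$ if the receiver is in $\cT$, and $I(F;G_j\mid\Pi_j,\mu)$ if it is the server. Both are at most $\Phi_j+I(\mu;G_j\mid F)$. Again $\Psi$ does not increase.

\emph{(c) User $j\in\cH$ sends to user $j'\in\cH$.} The message is a function of $V_\cH$ and of every $G_i$ with $i\neq j$. So only the two terms with index $j$ change, because $G_j$ gains $\mu$. The term $\Phi_j$ grows by $I(\mu;F\mid G_j)$, and $\Delta$ grows by $H(\mu\mid G_j,F)$. The total is $H(\mu\mid G_j)$, which is at most the entropy of $\mu$ given the earlier messages from $j$ to $j'$.

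Summing over the execution gives $\Psi_{\mathrm{end}}-\Psi_{\mathrm{start}}\le\mathsf{L}(\cH)$. At the end, $(G_i,F)$ determines $\W_\cH$ by correctness. Hence
\[
H(V_\cH\mid F)=H(\W_\cH\mid F)+H(V_\cH\mid\W_\cH,F)\ge H(\W_\cH\mid F)+\sum_{i\in\cH}H(V_i\mid G_i,F).
\]
By \eqref{privacy} and independence, $H(\W_\cH\mid F)=H(\W_\cH\mid\W_\cT,\Y)=H(\W_\cH)-H(\Y_\cH)$. Thus $\Psi_{\mathrm{end}}\ge\sum_i\Phi_i+H(\W_\cH)-H(\Y_\cH)$. Subtracting \eqref{start} proves the lemma.
\end{proof}

For independent uniform models, Lemma~\ref{honest} with $\Phi_i\ge0$ and $\log h\le h-1$ gives
\[
\mathsf{L}(\cH)\ge L\big(h\log\ell-\log(h\ell)\big)\ge(h-1)L(\log\ell-1).
\]
By \eqref{avg}, $\Ru^{(L)}\ge\rho(\log\ell-1)\ge\rho\log\ell-2$. \hfill$\square$

\subsection{Proof of the Converse in Theorem~\ref{th2}}\label{conv2}

Let $\lambda=\lfloor\ell/2\rfloor$, so that $\log\lambda\ge\log\ell-2$. No distribution on the integers is shift-invariant, an obstruction familiar from secret sharing over infinite domains \cite{ck}. The next lemma is a quantitative form of it.

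\begin{lemma}\label{shift}
Let $\W$ be uniform on $\{0,\dots,2\lambda-1\}^L$, and let $\U\in\ZZ^L$ and $\Pi$ be finite-valued. If
\[
I(\W;\U,\Pi)+I(\W;\U-\W,\Pi)\le\varepsilon L,
\]
then $\varepsilon>0$ and $I(\U;\U-\W\mid\Pi)\ge L\big(\frac12\log\frac1\varepsilon-3\big)$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon\le1$. Write $\W=\W^\lo+\lambda\B$ and $\U=\U^\lo+\lambda\Q$, where $\W^\lo,\U^\lo\in\{0,\dots,\lambda-1\}^L$. Then $\B$ is a uniform bit vector independent of $\W^\lo$.

\emph{The low part.} Given $\U-\W$, the vectors $\U^\lo$ and $\W^\lo$ determine each other. So
\begin{equation}\label{lowpart}
H(\U^\lo\mid\Pi)\ge H(\W^\lo\mid\U-\W,\Pi)\ge L(\log\lambda-\varepsilon).
\end{equation}

\emph{The high part.} For $t\in[L]$, let $\Omega_t=(\Pi,\U^\lo,\W^\lo,\Q_{<t},\B_{<t})$ and
\[
\varepsilon_t=I(B_t;Q_t,\Omega_t)+I(B_t;Q_t-B_t,\Omega_t).
\]
Given $(\W^\lo,\B_{<t})$, the pair $(Q_t,\Omega_t)$ is a function of $(\U,\Pi)$. Likewise $(Q_t-B_t,\Omega_t)$ is a function of $(\U-\W,\Pi)$, because $\U-\W+\W^\lo=\U^\lo+\lambda(\Q-\B)$. Since $B_t$ is independent of $(\W^\lo,\B_{<t})$,
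\[
\varepsilon_t\le I(B_t;\U,\Pi\mid\W^\lo,\B_{<t})+I(B_t;\U-\W,\Pi\mid\W^\lo,\B_{<t}).
\]
The chain rule gives $\sum_t\varepsilon_t\le\varepsilon L$.

Fix $t$. Let $\pi_0,\pi_1$ be the laws of $(Q_t,\Omega_t)$ given $B_t=0,1$, and let $\pi$ be their average. Let $S$ shift the first coordinate down by one, and let $\|\cdot\|$ denote total variation distance. By Pinsker's inequality, the two terms of $\varepsilon_t$ are at least $\frac12\|\pi_0-\pi_1\|^2$ and $\frac12\|\pi_0-S\pi_1\|^2$. Hence
\[
\|\pi_0-\pi_1\|+\|\pi_0-S\pi_1\|\le2\sqrt{\varepsilon_t}.
\]
By the triangle inequality, the left side bounds both $\|\pi_0-S\pi_0\|$ and $\|\pi_1-S\pi_1\|$, and therefore also $\|\pi-S\pi\|$. For each $\omega$, the finitely supported sequence $\pi(\cdot,\omega)$ rises from zero to its maximum and returns to zero. Thus
\[
\sum_\omega\max_x\pi(x,\omega)\le\frac12\sum_{\omega,x}|\pi(x,\omega)-\pi(x+1,\omega)|\le2\sqrt{\varepsilon_t}.
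\]
It follows that $\varepsilon_t>0$ and, by Jensen's inequality, that $H(Q_t\mid\Omega_t)\ge-\log(2\sqrt{\varepsilon_t})$. Summing over $t$ and using convexity once more,
\begin{equation}\label{highpart}
H(\Q\mid\U^\lo,\Pi)\ge\sum_tH(Q_t\mid\Omega_t)\ge L\Big(\frac12\log\frac1\varepsilon-1\Big).
\end{equation}
Add \eqref{lowpart} and \eqref{highpart}, subtract $H(\U\mid\U-\W,\Pi)\le H(\W)=L(\log\lambda+1)$, and use $\varepsilon\le1$.
\end{proof}

We now prove \eqref{low2}. Write $R=\Ru^{(L)}$ and $m=N-2T$, so that $\kappa=N/m$. If $\kappa<2$, the claim follows from $R\ge\rho(\log\ell-1)$. If $R\ge2\log(\kappa\ell)$, it follows from $\rho<2$. So assume $T\ge N/4$ and $R<2\log(\kappa\ell)$.

Let the models be independent and uniform on $\{0,\dots,2\lambda-1\}^L$. Choose $\cT$ uniformly and then $i\in\cH$ uniformly, and put $\cB=\cH\setminus\{i\}$. Expectations below are over such choices of users. Define
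\[
\varepsilon(\cT,i)=\frac1L\big(I(\W_i;F_\cT)+I(\W_i;F_\cB)\big).
\]
By \eqref{privacy} and independence, every set $\cS$ of $T$ users satisfies
\begin{equation}\label{leak}
I(\W_{\cS^c};F_\cS)\le I(\W_{\cS^c};\W_\cS,\Y)\le H(\Y)\le L\log(N\ell).
\end{equation}
Independence also gives $\sum_{i\in\cH}I(\W_i;F_\cT)\le I(\W_\cH;F_\cT)$. Hence
\begin{equation}\label{leakT}
\EE\,I(\W_i;F_\cT)\le \frac{L\log(N\ell)}{h}.
\end{equation}

The set $\cB$ has $T+m-1$ users, so the privacy constraint need not apply to it. We bound what it learns by the traffic of its extra members. Choose $\cB'\subseteq\cB$ of size $T$ uniformly, and let $E$ consist of the messages between $\cB\setminus\cB'$ and $\cB^c$.

Consider the cut with $\cB$ and the server on one side and $\cB^c$ on the other. The views on the two sides are independent given the messages that cross the cut. Indeed, they start independent, and each crossing message is a function of one side, so the argument of \eqref{mono} applies. The crossing messages are a function of $(F_{\cB'},E)$. Using \eqref{leak} for $\cB'$,
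\[
\sum_{j\in\cB^c}I(\W_j;F_\cB)\le I(\W_{\cB^c};F_\cB)\le I(\W_{\cB^c};F_{\cB'},E)\le L\log(N\ell)+H(E).
\]
The messages in $E$ belong to $(m-1)(T+1)$ unordered pairs of users. By symmetry of the random choice, all pairs are equally likely to be among them, and the average load of a pair is at most $2RL/(N-1)$. Given $\cB$, user $i$ is uniform among the $T+1$ users of $\cB^c$. Therefore
\begin{equation}\label{leakB}
\EE\,I(\W_i;F_\cB)\le\frac{L\log(N\ell)}{T+1}+\frac{2RL(m-1)}{N-1}.
\end{equation}
We have $\log(N\ell)=\log(\kappa\ell)+\log m\le m\log(\kappa\ell)$. So \eqref{leakT} and \eqref{leakB} give
\[
\EE\,\varepsilon(\cT,i)\le\frac{6\log(N\ell)}N+\frac{2R}\kappa\le\frac{10\log(\kappa\ell)}\kappa .
\]

Apply Lemma~\ref{shift} with $\W=\W_i$, $\U=\Y_\cH$ and $\Pi=\Pi_i$. Its hypothesis holds with $\varepsilon(\cT,i)$, because $(\U,\Pi)$ is a function of $F_\cT$ and $(\U-\W,\Pi)$ is a function of $F_\cB$. By \eqref{dp} and convexity,
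\[
\frac{\EE\,\Phi_i}{L}\ge\frac12\log\frac{\kappa}{10\log(\kappa\ell)}-3\ge\frac12\log\frac{\kappa}{\log(\kappa\ell)}-5 .
\]
Finally, Lemma~\ref{honest} and $\Phi_i\ge0$ yield
\[
\EE\,\mathsf{L}(\cH)\ge h\,\EE\,\Phi_i+L\big(h\log(2\lambda)-\log(2\lambda h)\big)\ge(h-1)\big(\EE\,\Phi_i+L(\log\ell-2)\big).
\]
Substituting into \eqref{avg} proves \eqref{low2}. \hfill$\square$

\subsection{Proof of the Converse in Theorem~\ref{th3}}\label{conv3}

Now $h=T+1$, so the privacy constraint applies to both $\cT$ and $\cH\setminus\{i\}$. We use a different model distribution for each $\cT$. The next lemma permits this; it is an instance of the distribution switching of \cite{dpp}.

\begin{lemma}\label{switch}
Let $\cS,\cS'$ be disjoint sets of at most $T$ users each. If a random variable is a function of $F_\cS$ and also of $F_{\cS'}$, then its law given the models depends only on $\Y$.
\end{lemma}
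\begin{proof}
Since $N>2T$, some user $i$ lies in neither set. Moving one unit of one entry between $i$ and another user preserves $\Y$ and at least one of $\W_\cS,\W_{\cS'}$. By \eqref{privacy}, it preserves the law. A move from $j$ to $j'$ can be routed through $i$: use $j\to i$ first if the entry of $i$ is below $\ell-1$, and $i\to j'$ first otherwise. Such moves connect all tuples of models with the same sum.
\end{proof}

Define $P_\cT$ by $\W_j=\W_j^\lo+\lambda\B_j$. The $\W_j^\lo$ are independent and uniform on $\{0,\dots,\lambda-1\}^L$. The bit vectors $\B_j$ are independent of them and are drawn independently across entries, as follows. In each entry, the numbers of ones in $\cT$ and in $\cH$ are independent and uniform on $\{0,\dots,T\}$ and $\{0,\dots,h\}$, and the ones go to the lowest-numbered users of each set.

The law of $\Y$ is the same under every $P_\cT$. By Lemma~\ref{switch} with $\cS=\{j\}$ and $\cS'=\{j'\}$, so is the law of each $\M_{j\to j'}$. We may therefore evaluate each $\mathsf{L}(\cH)$ in \eqref{avg} under its own $P_\cT$.

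Under $P_\cT$, the tuples $\W_\cT$ and $\W_\cH$ are independent. Conditioning on all but one of the low parts in a set makes the sum over that set uniform. Hence
\[
H(\Y_\cT)\ge L\log(\lambda(T+1)),\qquad H(\Y_\cH)\ge L\log(\lambda(h+1)).
\]
Also $H(\Y)\le L\log(2\lambda N)\le H(\Y_\cT)+2L$.

By Lemma~\ref{switch}, $\Pi_i$ is independent of the models given $\Y$. It also determines $\Y$. So \eqref{dp} gives
\begin{align*}
\Phi_i&\ge I(\Y_\cH;\Y_\cH-\W_i\mid\Y)\ge H(\Y_\cH\mid\Y)-H(\W_i)\\
&=H(\Y_\cH)+H(\Y_\cT)-H(\Y)-H(\W_i)\ge H(\Y_\cH)-L(\log\lambda+3).
\end{align*}
Since $H(\W_i\mid\W_{\cH\setminus\{i\}})\ge L\log\lambda$, Lemma~\ref{honest} yields
\[
\mathsf{L}(\cH)\ge(h-1)H(\Y_\cH)-3hL\ge(h-1)L\big(\log(\lambda h)-6\big)\ge(h-1)L\big(\log(N\ell)-9\big).
\]
By \eqref{avg} and $\rho<2$, we get $\Ru^{(L)}\ge\rho\log(N\ell)-18$. \hfill$\square$

\subsection{Proof of Privacy}\label{priv}

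Fix $\cD$ and a coalition $\cT$ with $|\cT|\le T$. Dropped users receive only the roll call, so we may assume that $\cT$ consists of survivors. Take two tuples of models that agree on $\cT$ and have the same sum $\Y$. We show that $F_\cT$ has the same law under both.

For each segment, with values $\mathbf{w}_i$ and $\mathbf{w}_i'$ in the two tuples, couple the executions by
\[
\mathbf{s}_i'=\mathbf{s}_i+\mathbf{E}_\cT(\mathbf{w}_i'-\mathbf{w}_i)\bmod q .
\]
By Lemma~\ref{share}, this is a bijection from the share vectors of $\mathbf{w}_i$ to those of $\mathbf{w}_i'$, so it preserves the uniform law. It is the identity for $i\in\cT$, and it changes no block sent to $\cT$. The coalition therefore has the same view in both executions through Step~4.

If Step~5 uses a circuit, the inputs of the coalition and the outputs are the same in both executions. By Lemma~\ref{batch}, what the coalition sees in this step has the same conditional law. If no circuit is used, the leader receives the blocks of $\sum_i\mathbf{s}_i\bmod q$. This vector is unchanged, because $\mathbf{E}_\cT$ is linear and $\sum_i(\mathbf{w}_i'-\mathbf{w}_i)=0$. In Step~6 the server receives $\Y$ in both executions. This proves \eqref{privacy}. \hfill$\square$

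\section{Conclusion}

We proposed \carry, which aggregates quantized models without sharing them over a field large enough for the whole sum. Its server load is optimal. Its per-user load is within an additive constant of the optimum whenever $N-2T-D=\Omega(N)$. For a thinner honest majority, with a constant fraction of the users surviving, the optimal load has order $\log(\kappa\ell)$. For $D=0$, our bounds place the coefficient of $\log\kappa$ between $\rho/2$ and $\rho$, and show that it equals $\rho$ at $N=2T+1$. Its value for intermediate margins, and the best additive constant in Theorem~\ref{th1}, remain open.

\end{document}
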